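\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}

\title{The spectral norm rate of low-rank matrix completion\\ under an unknown sampling distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation in spectral norm of an $m_1\times m_2$ matrix of rank $r$ with bounded entries from $n$ noisy entries, when the sampling probabilities are unknown and lie within a factor $1\pm\delta$ of the uniform ones. If the probabilities are known, the optimal rate does not depend on $r$. We show that not knowing them multiplies this rate, up to logarithmic factors, by
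\[
\max_{k=0,1,2,\dots}\big(rq^{2k}\big)^{k/(2k+2)},\qquad q=\frac{\delta}{1+\sqrt{1-\delta^2}}.
\]
Thus the rank-free rate breaks down at $\delta\asymp r^{-1/2}$, and infinitely many phases follow. For fixed $\delta$ the factor is of order $\sqrt r\exp(-\sqrt{2\log(1/q)\log r})$, so the spectral norm is almost as hard as the Frobenius norm. The lower bound holds without noise. The upper bound is attained in polynomial time when $n\ge (m_1\wedge m_2)r^7$, with no condition on the singular values or singular vectors.
\end{abstract}

\noindent{\bf Keywords:} matrix completion, spectral norm, unknown sampling distribution, minimax rate, higher-order bias correction, moment matching.

\section{Introduction}

Suppose that we observe $n$ independent pairs $(X_i,Y_i)$ with
\begin{equation}\label{model}
Y_i=\mathrm{tr}(X_i^\top A_0)+\xi_i,\qquad i=1,\dots,n,
\end{equation}
where $A_0\in\R^{m_1\times m_2}$ is unknown and $m_1,m_2\ge2$. The $X_i$ have a common distribution $\Pi$ on the matrices $e_j(m_1)e_l(m_2)^\top$, so each $Y_i$ is a noisy entry of $A_0$. The $\xi_i$ are $\mathcal N(0,\sigma^2)$, $\sigma\ge0$, and independent of the $X_i$. Denote by $\pi(i,j)$ the probability of sampling entry $(i,j)$, and set
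\[
m=m_1+m_2,\qquad M=m_1\vee m_2,\qquad \psi_n=\sqrt{m_1m_2}\,\sqrt{M/n}.
\]
Let $\mathcal A(r,a)$ be the class of matrices of rank at most $r$ with entries in $[-a,a]$. For $0<\delta<1$, let
\[
\mathcal P(\delta)=\big\{\Pi:\ |m_1m_2\,\pi(i,j)-1|\le\delta\ \text{ for all }i,j\big\}.
\]
We are interested in the minimax risk for the spectral norm $\|\cdot\|_\infty$,
\[
\mathcal R_n(r,\delta)=\inf_{\hat A}\ \sup_{A_0\in\mathcal A(r,a),\ \Pi\in\mathcal P(\delta)}\E\|\hat A-A_0\|_\infty .
\]
The estimators may be randomized and may depend on $r,a,\sigma,\delta$, but not on $\Pi$.

In this paragraph and the next, take $\sigma\asymp a\asymp1$ and ignore logarithmic factors. For uniform sampling, Koltchinskii, Lounici and Tsybakov \cite{KLT} obtained the optimal rates $\sqrt r\,\psi_n$ in the Frobenius norm and $\psi_n$ in the spectral norm. The second rate is free of the rank. Motivated by recommender systems, where the statistician does not control the sampling, Lounici \cite{L} extended the rank-free rate to distributions satisfying an incoherence condition. His estimator uses $\Pi$, and his condition forces $\delta=O(1/r)$ (Proposition~\ref{prop:coh} below).

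When $\Pi\in\mathcal P(\delta)$ is known and $\delta$ is bounded away from $1$, no such condition is needed: by the matrix Bernstein inequality, $n^{-1}\sum_iY_iX_i/\Pi(X_i)$ has error $\psi_n$. The question that matters for the applications is therefore what happens when $\Pi$ is unknown. For the Frobenius norm, Klopp \cite{Klopp} showed that nothing is lost. For the spectral norm, these results place $\mathcal R_n(r,\delta)$ somewhere between $\psi_n$ and $\sqrt r\,\psi_n$.

We show that in general neither end is the answer. Define
\begin{equation}\label{Phi}
q=\frac{\delta}{1+\sqrt{1-\delta^2}},\qquad
\Phi=\Phi(r,\delta)=\max_{k=0,1,2,\dots}\big(rq^{2k}\big)^{\frac{k}{2k+2}} .
\end{equation}
Our main result is that, for $\sigma\le a$ and $\delta\le\delta_0<1$,
\begin{equation}\label{main}
c\,a\,\psi_n\,\Phi(r,\delta)\ \le\ \mathcal R_n(r,\delta)\ \le\ C\,a\,\psi_n\,\Phi(r,\delta)\,(\log m)^C ,
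\end{equation}
where $c,C>0$ depend only on $\delta_0$. The lower bound holds for $Mr\le n\le m_1m_2/(512\sqrt r)$. The upper bound needs in addition $n\ge(m_1\wedge m_2)r^7$. Three cases illustrate the formula.

\medskip
\noindent{\bf Example 1: The threshold.} If $\delta\le r^{-1/2}$, then $\Phi=1$. On the other hand $\Phi\ge(\delta^2r/4)^{1/4}$ always. So the condition $\delta=O(1/r)$ can be relaxed to $\delta=O(r^{-1/2})$, even for unknown $\Pi$, and for unknown $\Pi$ it cannot be relaxed further. This conclusion does not need $n\ge(m_1\wedge m_2)r^7$.

\medskip
\noindent{\bf Example 2: Polynomially small deviations.} If $\delta=r^{-\alpha}$, then $\Phi$ is of the order of a power of $r$. The exponent is piecewise linear in $\alpha$, with infinitely many breakpoints $\frac12,\frac1{10},\frac1{22},\frac1{38},\dots$

\medskip
\noindent{\bf Example 3: Probabilities of the same order.} If $\delta$ is fixed, however small, then
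\[
\Phi\asymp\sqrt r\,\exp\big(-\sqrt{2\log(1/q)\log r}\,\big).
\]
No estimator improves on the Frobenius rate by a power of $r$. Yet that rate can be improved by more than any power of $\log m$, for instance when $m_1=m_2$, $n\asymp m^{3/2}$ and $r\asymp m^{1/15}$.

\medskip
The formula comes from a trade-off between bias and variance. Suppose that $A_0$ is supported on a set of rows in which each column receives about $x<r$ observations. In units of $\psi_n$, a bias correction of order $k$ leaves a bias $q^k\sqrt x$, and passing to order $k+1$ raises the stochastic error to $(r/x)^{k/2}$. The least favorable $x$ makes these equal, which gives the $k$th term of \eqref{Phi}. The main difficulty is to achieve this trade-off without knowing the column space of $A_0$. That space may be coherent and may correspond to singular values below the noise level.

Other work on unknown sampling either estimates the probabilities under a structural assumption \cite{MaChen,Mao} or uses another loss \cite{Wang,Meh}. In particular, \cite{Meh} gives row-wise bounds for a truncated SVD, in which the non-uniformity appears as a bias. We are not aware of an earlier lower bound on $\mathcal R_n(r,\delta)/\psi_n$ that grows with the rank.

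Our proofs borrow several ideas. Bias corrections of high order for unknown propensities are due to Robins et al.\ \cite{Robins}. Lower bounds by moment matching go back to \cite{LNS}; the closest uses are \cite{WuYang} and, for unknown propensities, \cite{Zeng}. Weights that balance the sampling pattern in spectral norm appear in \cite{ChengGe,Wang}. We also use Polyak's heavy-ball recursion \cite{Polyak} with a quadratic energy of the kind studied in \cite{Orvieto}, and the removal of points of high leverage as in \cite{DV}.

Section~\ref{s:tools} fixes notation and a preliminary estimator. Section~\ref{s:rows} contains the main construction, which estimates a small set of rows. Section~\ref{s:mc} gives the upper and lower bounds for matrix completion. The auxiliary lemmas and the lower bound are proved in Section~\ref{s:proofs}.

\section{Tools and preliminary results}\label{s:tools}

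We write $\|A\|_1,\|A\|_2,\|A\|_\infty$ for the nuclear, Frobenius and spectral norms, $\sigma_j(A)$ for the singular values, and $\langle A,B\rangle=\mathrm{tr}(A^\top B)$. The largest absolute entry is $|A|_\infty$, and $|u|_2$ is the Euclidean norm of a vector. The entrywise product is $A\circ B$, the matrix of ones is $\mathbf 1$, and $A_S$ is the restriction of $A$ to the rows in $S$. The orthogonal projector onto a subspace $\mathcal U$ is $P_{\mathcal U}$, and $P^\perp=\mathrm{Id}-P$.

We use three standard facts. First, $|\langle A,B\rangle|\le\sqrt{\mathrm{rank}(A)}\,\|A\|_2\|B\|_\infty$. Second, $\|A\|_\infty\le\|B\|_\infty$ if $|A_{ij}|\le B_{ij}$ for all $i,j$. Third, if $U$ and $V$ have rows $U_i$ and $V_j$, then Schur's inequality (see \cite[Section 5.5]{HJ}) states that
\begin{equation}\label{schur}
\|A\circ(UV^\top)\|_\infty\le\|A\|_\infty\,\max_i|U_i|_2\,\max_j|V_j|_2 .
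\end{equation}
From \eqref{Phi} we have
\begin{equation}\label{basic}
\delta=\frac{2q}{1+q^2},\qquad q\le\delta\le2q,\qquad 1\le\Phi\le\sqrt r,\qquad \delta\sqrt r\le2\Phi^2 .
\end{equation}

We first relate $\mathcal P(\delta)$ to the condition of \cite{L}. Let $\rho(\Pi)$ be the supremum of $|\sum_{i,j}\pi(i,j)A_{ij}B_{ij}|$ over $\|A\|_1=\|B\|_1=1$ with $\langle A,B\rangle=0$. The upper bounds of \cite{L} require $\rho(\Pi)<\min\pi/(11r)$.

\begin{proposition}\label{prop:coh}
We have $\frac14(\max\pi-\min\pi)\le\rho(\Pi)\le\frac12(\max\pi-\min\pi)$. In particular, the condition above implies $\Pi\in\mathcal P(4/(11r))$.
\end{proposition}
\begin{proof}
For the first inequality, take $A$ and $B$ proportional to the sum and the difference of two basis matrices at which $\pi$ is largest and smallest. For the second, subtract $(\max\pi+\min\pi)/2$ from $\pi$, which leaves the sum unchanged, and apply the Cauchy--Schwarz inequality. The last claim follows from $\min\pi\le1/(m_1m_2)\le\max\pi$.
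\end{proof}

The following conventions apply to all proofs of upper bounds. We assume $Mr\le n\le m_1m_2$ and rescale so that $\sigma\vee a=1$. We put $\ell=\log m$. Constants $C$ depend at most on $\delta_0$, and $x\lesssim y$ means $x\le C\ell^Cy$. Let $J=\lceil C\ell^4\rceil$ with $C$ large. We may assume $n\ge4JM\ell$, since otherwise $\hat A=0$ has error at most $\psi_n\sqrt{n/M}\lesssim\psi_n$. Set
\[
p=\frac n{4Jm_1m_2},\qquad \tau=\sqrt{M/p}=2\sqrt J\,\psi_n,\qquad w_{ij}=m_1m_2\,\pi(i,j),\qquad H=\mathbf 1-w .
\]
Then $p\le1$, $Mp\ge\ell$ and $|H|_\infty\le\delta$.

\medskip
\noindent{\bf The preliminary estimator.} On the first $\lceil n/2\rceil$ observations, let $\tilde A$ minimize the mean squared residual plus $\lambda\|A\|_1$ over $|A|_\infty\le1$, where $\lambda=C\sqrt{\ell/(n(m_1\wedge m_2))}$. Under our conventions, Theorem 3 and Lemmas 5 and 6 of \cite{Klopp} give $\|\tilde A-A_0\|_2^2\le Cr\psi_n^2\ell$ with probability at least $1-3/m$. Let $\bar A$ be a best approximation of $\tilde A$ of rank at most $r$. On that event, since $J$ is large,
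\begin{equation}\label{pilot}
\|\bar A-\tilde A\|_2\le\|\tilde A-A_0\|_2\le\sqrt r\,\tau .
\end{equation}
From now on $\tilde A$ is fixed and satisfies \eqref{pilot}.

\medskip
\noindent{\bf Batches.} Cut the remaining observations into $J$ consecutive batches whose sizes are independent Poisson variables with mean $n/(4J)$. The data run out with probability at most $C/m$, so we may argue as if the sample were infinite. The batches are then independent. Within a batch, the numbers of observations of the entries are independent Poisson variables with means $pw_{ij}$.

For a given batch, let $pW_{ij}$ be the number of observations of entry $(i,j)$ and let $p\,\Xi_{ij}$ be the sum of their noise variables. For a matrix $B$, let $pG(B)_{ij}$ be the sum of the residuals $Y-B_{ij}$ over these observations. Thus
\[
G(B)=W\circ(A_0-B)+\Xi .
\]
For fixed $B$ the entries of $G(B)$ are independent, with
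\begin{equation}\label{G}
\E\, G(B)=w\circ(A_0-B),\qquad \mathrm{Var}\,G(B)_{ij}\le\frac2p\big((A_0-B)_{ij}^2+1\big).
\end{equation}
Each evaluation of $G$ uses a new batch. Probability statements are conditional on the batches used earlier.

Finally, for a random matrix $\hat U$ with columns $\hat U_j$, define the seminorms
\[
\nu_0(\hat U)=\max_{i,j}\sqrt{\mathrm{Var}\,\hat U_{ij}},\qquad
\nu(\hat U)=\max_j\sup_{|u|_2=1}\sqrt{\mathrm{Var}(u^\top\hat U_j)} .
\]
Neither increases when rows are deleted, or when $\hat U$ is multiplied entrywise by a fixed matrix with entries in $[-1,1]$. For a fixed orthogonal projector $P$,
\begin{equation}\label{proj}
\nu(P\hat U)\le\nu(\hat U),\qquad \nu_0(P\hat U)\le\max_i\sqrt{P_{ii}}\ \nu(\hat U).
\end{equation}

\section{A spectral norm bound for a small set of rows}\label{s:rows}

The next theorem estimates a given set of rows at the target rate, except for a subset that it returns. In Section~\ref{s:mc} we apply it again to that subset.

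\begin{theorem}\label{th:rows}
Assume the conventions of Section~\ref{s:tools} and $n\ge(m_1\wedge m_2)r^7$. Let $1\le x\le r$, and let $S$ be a set of at most $r\tau$ rows such that $\|(\tilde A-A_0)_S\|_2^2\le4x\tau^2$. From $O(\ell^3)$ new batches one can compute a set $S'\subset S$ and a matrix $\hat A$ such that, with probability at least $1-C\ell/m^2$,
\[
|S\setminus S'|\le\frac x{2p},\qquad \|\hat A-(A_0)_{S'}\|_\infty\lesssim\Phi\tau .
\]
The same holds with columns in place of rows.
\end{theorem}

The proof runs a projected heavy-ball recursion for the population loss $\sum w_{ij}(B-A_0)_{ij}^2$. Its iterates cannot be observed. However, each step is affine once its projector and its mask have been chosen, so we can produce independent unbiased copies of the iterates. These copies are used to choose the next step.

\begin{proof}
{\it Step 1: parameters.} Set
\[
K=\lceil\ell\rceil,\qquad \beta=q\Big(1+\frac{1-q}{2K}\Big)<1,\qquad
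\gamma=1-\frac{\delta(1+\beta^2)}{2\beta}=\frac{(\beta-q)(1-q\beta)}{\beta(1+q^2)}\ge\frac{(1-q)^2}{8K},
\]
\[
\varepsilon=\frac\gamma{16K},\qquad d=\Big\lceil\frac{4r}{\varepsilon^2}\Big\rceil,\qquad
\Lambda=4\cdot72^2K\Big(2+\frac dr\Big)\log(1+64M^2).
\]
Then $1/\gamma$, $1/\varepsilon$ and $\Lambda$ are all $\lesssim1$. Put
\[
L=\Lambda r/x\ge72^2,\qquad T_t=L^{t/2},\qquad \kappa=Lp/72^2 .
\]
Let $k\ge0$ be the largest integer with $T_k\le\Phi$. Then $k\le K$. For $j=k+1$ we have $L^j>\Phi^2$, and \eqref{Phi} gives $(rq^{2j})^j\le\Phi^{2j+2}$. Hence $(xq^{2j})^j=(\Lambda rq^{2j})^j/L^j\le(\Lambda\Phi^2)^j$, that is,
\begin{equation}\label{balance}
xq^{2k+2}\le\Lambda\Phi^2 .
\end{equation}
For a number $\Omega\ge\sqrt r\,\tau$ to be fixed in Step 2, let $\eta^2=C_0\Phi\Omega\sqrt{r\tau\ell/p}$, where $C_0\ge1$ is the constant of Lemma~\ref{lem:copies}. Note that $\eta\ge\Phi$. The assumption on $n$ gives $r\tau/M=r/\sqrt{Mp}\lesssim r^{-5/2}$. Since $1/p=\tau^2/M$,
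\begin{equation}\label{eta}
\eta^2\lesssim r^{-5/4}\,\Phi\tau\Omega .
\end{equation}

\medskip
{\it Step 2: the recursion.} We shall choose sets $S=S_0\supset S_1\supset\dots\supset S_k$, orthogonal projectors $P_t$ on $\R^{S_{t+1}}$, and masks $N_t$ with entries in $\{0,1\}$. Starting from $B_{-1}=B_0=\tilde A_S$, define
\begin{equation}\label{rec}
\begin{aligned}
F_t&=(1+\beta^2)\big(B_t+w\circ(A_0-B_t)\big)-2\beta^2B_{t-1}&&\text{on the rows }S_t,\\
B'_{t+1}&=\beta^2B_{t-1}+P_tF_t,\qquad B_{t+1}=N_t\circ B'_{t+1}&&\text{on the rows }S_{t+1}.
\end{aligned}
\end{equation}
Here and below, matrices are restricted to the stated rows before any operation is applied.

Keep the choices already made fixed, and run \eqref{rec} from the start with each term $w\circ(A_0-B)$ replaced by $G(B)$, using new batches. This gives observable matrices $\hat F_t,\hat B'_{t+1},\hat B_{t+1}$, which we call copies. By \eqref{G} their means are $F_t,B'_{t+1},B_{t+1}$. Their columns are independent, because every operation acts column by column. Repeated runs give independent copies.

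Let $E_t=B_t-A_0$. On the rows $S_t$ we have
\begin{equation}\label{FR}
F_t=(1-\beta^2)A_0+R_t,\qquad R_t=(1+\beta^2)H\circ E_t-2\beta^2E_{t-1}.
\end{equation}
On the same rows define the energy
\[
\mathcal E_t=\|E_t\|_2^2+\beta^2\|E_{t-1}\|_2^2-(1+\beta^2)\langle H\circ E_t,E_{t-1}\rangle .
\]
Since $(1+\beta^2)\delta=2\beta(1-\gamma)$, the contribution of each entry to $\mathcal E_t$ is between $\gamma$ and $2$ times its contribution to $\|E_t\|_2^2+\beta^2\|E_{t-1}\|_2^2$. Thus deleting rows cannot increase the energy, and
\begin{equation}\label{coerc}
\|E_t\|_2^2\le\mathcal E_t/\gamma,\qquad
\|R_t\|_2^2\le4\beta^2\big(\|E_t\|_2+\beta\|E_{t-1}\|_2\big)^2\le8\beta^2\mathcal E_t/\gamma .
\end{equation}
We prove by induction on $t\le k$ that
\begin{gather}
|B_l|_\infty\le T_t,\qquad \nu_0(\hat B_l)\le T_t,\qquad \nu(\hat B_l)\le T_t/\sqrt p\qquad(l=t-1,\,t),\label{I1}\\
\mathcal E_t\le e^{2t/K}\big(16q^{2t}x\tau^2+12\,t\,r\eta^2/\varepsilon\big).\label{I2}
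\end{gather}
Both hold for $t=0$. We first record their consequences.

We have $\hat B_t+G(\hat B_t)=A_0+H\circ(\hat B_t-A_0)+\zeta$, where the entries of $\zeta$ are centered and independent given $\hat B_t$. By \eqref{G} and \eqref{I1}, their variances are at most $2(T_t^2+(T_t+1)^2+1)/p\le12T_t^2/p$. As $1+\sqrt{12}\le9/2$, we obtain
\begin{equation}\label{var}
|A_0+H\circ E_t|_\infty\le3T_t,\quad \nu\big(\hat B_t+G(\hat B_t)\big)\le\frac{9T_t}{2\sqrt p},\quad
|F_t|_\infty\le8T_t,\quad \nu(\hat F_t)\le\frac{11T_t}{\sqrt p}.
\end{equation}
Let $\mathcal V$ be the column space of $\bar A_{S_t}$ and let $F_t^\circ=P_{\mathcal V}^\perp F_t$. By \eqref{pilot} and \eqref{FR}, $\|F_t^\circ\|_\infty\le2\sqrt r\,\tau+\|R_t\|_2$. Then \eqref{coerc}, \eqref{I2}, \eqref{eta} and $\Phi\le\sqrt r$ give
\[
\|F_t^\circ\|_\infty^2\le C_1\ell^{C_1}\sqrt r\,\tau\,\Omega ,
\]
where $C_1\ge1$ does not depend on $\Omega$ or $t$. We now fix $\Omega=C_1\ell^{C_1}\sqrt r\,\tau$, so that
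\begin{equation}\label{Omega}
\|F_t^\circ\|_\infty\le\Omega,\qquad r\eta^2\lesssim r^{1/4}\Phi\tau^2 .
\end{equation}

\medskip
{\it Step 3: choice of $S_{t+1}$ and $P_t$.} Let $t<k$. By \eqref{var} and \eqref{Omega}, Lemma~\ref{lem:copies}(c) applies to copies of $P_{\mathcal V}^\perp\hat F_t$. It yields a symmetric matrix $\hat\Sigma$ with $\|\hat\Sigma-F_t^\circ F_t^{\circ\top}\|_\infty\le\eta^2$. Let $\mathcal U$ be spanned by $\mathcal V$ and the $r+d$ leading eigenvectors of $\hat\Sigma$ (all of them, if there are fewer). For a unit vector $u\perp\mathcal U$, Weyl's inequalities and \eqref{FR} give
\[
|F_t^\top u|_2^2=|F_t^{\circ\top}u|_2^2\le\sigma_{r+d+1}(F_t^\circ)^2+2\eta^2\le\|R_t\|_2^2/d+2\eta^2 .
\]
Apply Lemma~\ref{lem:trim} to $\mathcal U$, with the above $\kappa$ and with $\epsilon=1/(8M)$. This defines $S_{t+1}$ and $P_t$, and the diagonal entries of $P_t$ are at most $\kappa$. Since $\dim\mathcal U\le2r+d$, the definition of $\Lambda$ gives
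\begin{equation}\label{removed}
|S_t\setminus S_{t+1}|\le\frac{x}{2Kp}.
\end{equation}
Put $\phi=\|P_t^\perp(F_t)_{S_{t+1}}\|_\infty$. Split $F_t=P_{\mathcal U}^\perp F_t+P_{\mathcal U}F_t$ and note that $\epsilon\|F_t\|_\infty\le T_t\le\eta$. This gives $\phi\le\|P_{\mathcal U}^\perp F_t\|_\infty+\eta$, so
\begin{equation}\label{phi}
\phi^2\le2\|R_t\|_2^2/d+6\eta^2 .
\end{equation}

\medskip
{\it Step 4: choice of $N_t$.} The projector may create large entries, which would inflate the variance at the next step. The mask removes them. By \eqref{proj}, \eqref{I1} and \eqref{var},
\[
\nu(\hat B'_{t+1})\le12T_t/\sqrt p\le T_{t+1}/\sqrt p,\qquad
\nu_0(\hat B'_{t+1})\le T_t+11T_t\sqrt{\kappa/p}\le T_{t+1}/6 .
\]
Lemma~\ref{lem:copies}(a) estimates every entry of $B'_{t+1}$ to within $T_{t+1}/3$. Let $N_t$ be $0$ where the estimate exceeds $2T_{t+1}/3$ in absolute value, and $1$ elsewhere. Then \eqref{I1} holds at $t+1$. Moreover, every masked entry of $B'_{t+1}$ has absolute value at least $T_{t+1}/3\ge24T_t$.

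\medskip
{\it Step 5: decrease of the energy.} On the rows $S_{t+1}$, put
\[
Z=(1-\beta^2)A_0+\beta^2B_{t-1},\qquad V=F_t+\beta^2B_{t-1}.
\]
Let $\mathcal E_t'\le\mathcal E_t$ be the energy at time $t$ restricted to these rows. Expanding the definitions gives the identity
\begin{align*}
\mathcal E_{t+1}-\beta^2\mathcal E_t'
&=\big\langle E_{t+1}-\beta^2E_{t-1},\ E_{t+1}+\beta^2E_{t-1}-(1+\beta^2)H\circ E_t\big\rangle\\
&=\langle B_{t+1}-Z,\ B_{t+1}-V\rangle .
\end{align*}
For real numbers with $|b|\ge|z|+|v|$ we have $zv\le(b-z)(b-v)$. Since $|Z|_\infty+|V|_\infty\le10T_t$, this applies at every masked entry. Therefore
\[
\mathcal E_{t+1}-\beta^2\mathcal E_t\le\langle B'_{t+1}-Z,\ B'_{t+1}-V\rangle=\langle Q,P_t^\perp F_t\rangle,
\qquad Q=(1-\beta^2)P_t^\perp A_0 .
\]
As $Q$ has rank at most $r$, the right-hand side is at most $\sqrt r\,\phi\|Q\|_2$. By \eqref{FR}, $\|Q\|_2^2=\langle Q,P_t^\perp F_t\rangle-\langle Q,R_t\rangle$, so $\|Q\|_2\le\sqrt r\,\phi+\|R_t\|_2$. Using \eqref{phi}, the choice of $d$, and then \eqref{coerc}, we get
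\[
\mathcal E_{t+1}-\beta^2\mathcal E_t\le\varepsilon\|R_t\|_2^2+\frac{2r\phi^2}\varepsilon
\le2\varepsilon\|R_t\|_2^2+\frac{12r\eta^2}\varepsilon
\le\frac{\beta^2}K\mathcal E_t+\frac{12r\eta^2}\varepsilon .
\]
Since $\beta^2(1+1/K)\le q^2e^{2/K}$, this proves \eqref{I2} at $t+1$ and completes the induction.

\medskip
{\it Step 6: the estimator.} Take $S'=S_k$. By \eqref{removed}, $|S\setminus S'|\le x/(2p)$. By \eqref{var}, Lemma~\ref{lem:copies}(b) applies to copies of $\hat B_k+G(\hat B_k)$. It gives $\hat A$ with
\[
\|\hat A-(A_0+H\circ E_k)\|_\infty\lesssim T_k\tau\le\Phi\tau
\]
on the rows $S'$. By \eqref{coerc}, \eqref{I2} and \eqref{Omega}, the remaining bias satisfies
\[
\|H\circ E_k\|_\infty^2\le\delta^2\|E_k\|_2^2\lesssim q^{2k+2}x\tau^2+\delta^2r^{1/4}\Phi\tau^2\lesssim\Phi^2\tau^2 .
\]
The last step uses \eqref{balance} and $\delta^2r^{1/4}\le(\delta\sqrt r)^{1/2}\le\sqrt2\,\Phi$.

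Lemma~\ref{lem:copies} was used at most $2K+1$ times. Each use takes $O(\ell)$ copies, and each copy takes at most $K+1$ batches. This gives the stated number of batches and the stated probability. The dimensions entered only through the bound $M$, so the proof applies to the transposed problem as well.
\end{proof}

\section{Matrix completion rates with the spectral norm}\label{s:mc}

We now estimate the whole matrix. Theorem~\ref{th:rows} handles the few rows and columns on which the preliminary estimator is poor. Elsewhere a single reweighted correction is enough.

\begin{theorem}\label{th:upper}
Let $0<\delta\le\delta_0<1$ and $Mr\le n\le m_1m_2$. There are estimators, not depending on $\Pi$, that satisfy the following bounds for all $A_0\in\mathcal A(r,a)$ and $\Pi\in\mathcal P(\delta)$, both with probability at least $1-C/m$ and in expectation. The constant $C$ depends only on $\delta_0$.
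\begin{itemize}
\item[(i)] Without further conditions,
$\|\hat A-A_0\|_\infty\le C(\sigma\vee a)\,\psi_n\,(1+\delta\sqrt r)\,(\log m)^C$.
\item[(ii)] If $n\ge(m_1\wedge m_2)r^7$, then
$\|\hat A-A_0\|_\infty\le C(\sigma\vee a)\,\psi_n\,\Phi(r,\delta)\,(\log m)^C$.
\end{itemize}
The estimators require at most two convex programs and polynomially many arithmetic operations and spectral decompositions.
\end{theorem}

\begin{proof}
It suffices to prove the bounds in probability. Indeed, replace $\hat A$ by $0$ whenever $\|\hat A\|_\infty>2a\sqrt{m_1m_2}$. This never increases the error, and the exceptional event then contributes at most $Ca\le Ca\psi_n$ to the expectation.

For (i), take $\hat A=\tilde A+G(\tilde A)$. Its error is $H\circ(\tilde A-A_0)+(W-w)\circ(A_0-\tilde A)+\Xi$. The claim follows from \eqref{pilot} and Lemma~\ref{lem:batch}(a),(b). We turn to (ii).

\medskip
{\it Exceptional rows and columns.} Lemma~\ref{lem:batch}(c) gives estimates $Q_i$ of $\sum_jw_{ij}(A_0-\tilde A)_{ij}^2$ that are accurate to within $\theta=C\tau\sqrt\ell$, where we take $C\ge3$. Let $I$ be the set of rows $i$ such that $Q_i>2\theta$ or $\sum_j(\tilde A-\bar A)_{ij}^2>\theta$. In the first case, row $i$ of $A_0-\tilde A$ has squared norm at least $\theta/2$. So \eqref{pilot} gives $|I|\le3r\tau^2/\theta\le r\tau$. Since $w_{ij}\ge1-\delta_0$, every row of $A_0-\bar A$ outside $I$ has squared norm at most $C\theta$. Define a set $I'$ of columns in the same way.

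Apply Theorem~\ref{th:rows} with $S=I$ and $x=r$. At most $x/(2p)$ rows are left. As $|\tilde A-A_0|_\infty\le2$, the squared Frobenius error of $\tilde A$ on them is at most $4Mx/(2p)=4(x/2)\tau^2$. We can therefore apply the theorem to these rows with $x/2$, and so on. When $x$ falls below $1$, we use $\tilde A$ on the remaining rows, with error at most $2\tau$. There are $O(\ell)$ rounds, so the rows in $I$ are estimated with total spectral error $\lesssim\Phi\tau$. We treat the columns in $I'$ likewise.

\medskip
{\it The remaining block.} Now restrict all matrices to $I^c\times I'^c$. The matrix $D=A_0-\bar A$ has rank at most $2r$. Write its SVD as $\sum_l\sigma_lu_lv_l^\top$ and let $D_1$ be the sum of the terms with $\sigma_l\ge\tau/\Phi$. Then $D_1=UV^\top$, where $U$ and $V$ have columns $\sqrt{\sigma_l}\,u_l$ and $\sqrt{\sigma_l}\,v_l$. We have
\[
|U_i|_2^2\le\frac\Phi\tau\sum_l\sigma_l^2u_l(i)^2\le\Gamma:=\frac{C\theta\Phi}\tau\lesssim\Phi ,
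\]
and similarly $|V_j|_2^2\le\Gamma$. In particular $|A_0-D_1|_\infty\le1+\Gamma$. Let $B$ be obtained by truncating the entries of $\bar A$ to $[-1-\Gamma,1+\Gamma]$. Truncation does not increase the distance to $A_0-D_1$. Hence $D_2=A_0-D_1-B$ satisfies
\[
\|D_2\|_2\le\|D-D_1\|_2\le\sqrt{2r}\,\tau/\Phi,\qquad |D_2|_\infty\le2+2\Gamma .
\]
Take a new batch. Let $\omega$ minimize $\|\omega\circ W-\mathbf 1\|_\infty$ over matrices with entries in $[\frac1{1+\delta},\frac1{1-\delta}]$. Using the same batch, estimate the block by $B+\omega\circ G(B)$. With $\omega^0_{ij}=1/w_{ij}$, the error is
\[
(\omega\circ W-\mathbf 1)\circ D_1+(\omega-\omega^0)\circ W\circ D_2+(W-w)\circ\omega^0\circ D_2+\omega\circ\Xi .
\]
Since $\omega^0$ is feasible, Lemma~\ref{lem:batch}(a) gives $\|\omega\circ W-\mathbf 1\|_\infty\le\|(W-w)\circ\omega^0\|_\infty\lesssim\tau$. By \eqref{schur}, the first term has spectral norm $\lesssim\Phi\tau$. So do the last two terms, by Lemma~\ref{lem:batch}(a),(b). Let $D_2^+$ be the matrix of absolute values of the entries of $D_2$. The second term is dominated entrywise by $C\delta\,W\circ D_2^+$, so its spectral norm is at most
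\[
C\delta\big(\|w\circ D_2^+\|_2+\|(W-w)\circ D_2^+\|_\infty\big)\lesssim\delta\sqrt r\,\tau/\Phi+\Phi\tau\lesssim\Phi\tau ,
\]
by \eqref{basic}.

Finally, assemble the estimates on the rows $I$, on $I^c\times I'$ and on $I^c\times I'^c$. We have used $O(\ell^4)$ batches, which is at most $J$. A union bound and $\tau\lesssim\psi_n$ finish the proof.
\end{proof}

The next theorem shows that the factor $\Phi$ cannot be avoided. It contains no logarithmic factor and holds even when $\sigma=0$.

\begin{theorem}\label{th:lower}
Let $\sigma\ge0$, $0<\delta<1$ and $Mr\le n\le m_1m_2/(512\sqrt r)$. Then, for an absolute constant $c>0$,
\[
\mathcal R_n(r,\delta)\ge c\sqrt{1-\delta}\ a\,\psi_n\,\Phi(r,\delta).
\]
\end{theorem}

The proof is in Section~\ref{s:lower}. Combining the two theorems gives the statements of the introduction.

\begin{corollary}
Let $\sigma\le a$, $\delta\le\delta_0<1$ and $\max\{Mr,(m_1\wedge m_2)r^7\}\le n\le m_1m_2/(512\sqrt r)$. Then \eqref{main} holds. The factor $\Phi$ behaves as follows.
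\begin{itemize}
\item[(a)] If $\delta=r^{-\alpha}$ with $\alpha>0$ fixed, then $\Phi\asymp r^{\varphi(\alpha)}$, where
\[
\varphi(\alpha)=\max_{k\ge0}\frac{k(1-2k\alpha)}{2k+2}.
\]
With $\alpha_k=1/(2k^2+6k+2)$, the maximum is attained at $k=0$ for $\alpha\ge1/2$, and at $k\ge1$ for $\alpha_k\le\alpha\le\alpha_{k-1}$.
\item[(b)] If $\delta$ is fixed, then $\Phi\asymp\sqrt r\exp(-\sqrt{2\log(1/q)\log r})$.
\end{itemize}
\end{corollary}
\begin{proof}
In (a), only $k\le1/(2\alpha)$ matter in \eqref{Phi}, and $\delta/2\le q\le\delta$. Term $k+1$ of $\varphi$ exceeds term $k$ exactly when $\alpha<\alpha_k$. For (b), put $h=2\log(1/q)$ and $y=k+1$. Then
\[
2\log\Phi=\log r+2h-\min_{y=1,2,\dots}\Big(hy+\frac{\log r+h}y\Big).
\]
The minimum over real $y>0$ is $2\sqrt{h(\log r+h)}$, and rounding $y$ up adds at most $h$.
\end{proof}

The condition $n\ge(m_1\wedge m_2)r^7$ follows from $n\ge Mr$ when the aspect ratio is at least $r^6$. It is used only in \eqref{eta}, and we do not claim that the exponent $7$ is necessary. If it is dropped from the corollary, Theorems~\ref{th:upper}(i) and \ref{th:lower} still place $\mathcal R_n(r,\delta)/(a\psi_n)$ between $\Phi$ and $1+\delta\sqrt r$, up to logarithmic factors. This is enough for the threshold $\delta\asymp r^{-1/2}$ and for the order $r^{1/2-o(1)}$ at fixed $\delta$, but the exact rate in that range remains open.

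\section{Proofs}\label{s:proofs}

\subsection{Removing rows of high leverage}

The following lemma is a regularized form of the outlier removal of \cite{DV}.

\begin{lemma}\label{lem:trim}
Let $\mathcal U$ be a subspace of $\R^S$ and let $\kappa,\epsilon>0$. One can compute $S'\subset S$ and an orthogonal projector $P$ on $\R^{S'}$ such that
\[
|S\setminus S'|\le\frac{2\dim\mathcal U}\kappa\log(1+\epsilon^{-2}),\qquad \max_iP_{ii}\le\kappa,\qquad
|P^\perp u_{S'}|_2\le\epsilon|u|_2\quad\text{for all }u\in\mathcal U .
\]
\end{lemma}
\begin{proof}
Let the columns of $U$ be an orthonormal basis of $\mathcal U$, and write its rows as $u_i^\top$. Start from $S'=S$, and let $\Sigma=\epsilon^2\mathrm{Id}+\sum_{i\in S'}u_iu_i^\top$. While some $i\in S'$ has $u_i^\top\Sigma^{-1}u_i>\kappa/2$, remove it and update $\Sigma$. Each removal multiplies $\det\Sigma$ by $1-u_i^\top\Sigma^{-1}u_i\le e^{-\kappa/2}$. The determinant starts at $(1+\epsilon^2)^{\dim\mathcal U}$ and is always at least $\epsilon^{2\dim\mathcal U}$. This proves the first bound.

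Let $P$ project onto the left singular vectors of $U_{S'}$ with singular value at least $\epsilon$. The third bound is then immediate. The second follows from $P\preceq2U_{S'}\Sigma^{-1}U_{S'}^\top$.
\end{proof}

\subsection{Bounds on the stochastic terms}

We use two known inequalities.

\begin{proposition}[{\cite[Theorems 1.5 and 1.6]{Tropp}}]\label{prop:tropp}
Let $Z_j$ be finitely many independent centered $d_1\times d_2$ random matrices such that $\|\sum\E Z_jZ_j^\top\|_\infty\le v$ and $\|\sum\E Z_j^\top Z_j\|_\infty\le v$. If $\|Z_j\|_\infty\le b$ for all $j$, then for $t>0$,
\[
\P\Big(\Big\|\sum Z_j\Big\|_\infty>t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).
\]
If instead each $Z_j$ is a fixed matrix times a Gaussian variable, the bound holds with $b=0$.
\end{proposition}

\begin{proposition}[{\cite[Theorem 3.1]{Minsker}}]\label{prop:minsker}
Let $Z_j$ be finitely many independent symmetric $d_1\times d_1$ random matrices with $\|\sum\E Z_j^2\|_\infty\le v$. Let $t>0$ and $z=\sqrt{2t/v}$, and let $h(y)=\mathrm{sign}(y)\log(1+|y|+y^2/2)$ act on eigenvalues. Then, with probability at least $1-2d_1e^{-t}$,
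\[
\Big\|z^{-1}\sum h(zZ_j)-\sum\E Z_j\Big\|_\infty\le\sqrt{2vt}.
\]
\end{proposition}

\begin{lemma}\label{lem:batch}
For one batch, each of the following holds with probability at least $1-m^{-2}$.
\begin{itemize}
\item[(a)] For a fixed matrix $D$, $\|(W-w)\circ D\|_\infty\le C|D|_\infty\tau\sqrt\ell$.
\item[(b)] For a matrix $\omega$ that is a function of $W$, $\|\omega\circ\Xi\|_\infty\le C|\omega|_\infty\tau\sqrt\ell$.
\item[(c)] Let $pQ_i$ be the sum of $(Y-\langle X,\tilde A\rangle)^2-\sigma^2$ over the observations $(X,Y)$ in row $i$. Then $|Q_i-\sum_jw_{ij}(A_0-\tilde A)_{ij}^2|\le C\tau\sqrt\ell$ for all $i$. The same holds for columns.
\end{itemize}
\end{lemma}
\begin{proof}
Recall that $Mp\ge\ell$.

(a) Write each Poisson count as a limit in distribution of sums of independent Bernoulli variables. Apply Proposition~\ref{prop:tropp} with $b=|D|_\infty/p$ and $v=2|D|_\infty^2\tau^2$, and pass to the limit. The claim follows because $\ell/p\le\tau\sqrt\ell$.

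(b) By the Poisson tail bound, all row and column sums of $W$ are at most $CM$ with probability at least $1-m^{-3}$. Given $W$, the entries of $\omega\circ\Xi$ are independent centered Gaussian variables with variances at most $|\omega|_\infty^2W_{ij}/p$. Apply the Gaussian case of Proposition~\ref{prop:tropp} with $v=C|\omega|_\infty^2\tau^2$.

(c) The mean of $Q_i$ is the stated sum. The variable $pQ_i$ is compound Poisson with intensity at most $2Mp$ and uniformly sub-exponential summands. Thus $\log\E\exp(zp(Q_i-\E Q_i))\le CMpz^2$ for $|z|$ below an absolute constant. Chernoff's bound and a union bound give $p|Q_i-\E Q_i|\le C\sqrt{Mp\ell}$ for all $i$.
\end{proof}

The copies in Section~\ref{s:rows} can have heavy tails, so the next lemma uses only their second moments.

\begin{lemma}\label{lem:copies}
Let $\hat U$ be a random matrix with mean $U$, with $s\le M$ rows and with at most $M$ columns, which are independent. Given $O(\ell)$ independent copies of $\hat U$ and the numbers $T,\Omega$ below, one can compute each of the following with probability at least $1-m^{-2}$. The constant $C_0\ge1$ is absolute.
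\begin{itemize}
\item[(a)] If $\nu_0(\hat U)\le T$: a matrix $U'$ with $|U'-U|_\infty\le2T$.
\item[(b)] If $\nu(\hat U)\le11T/\sqrt p$ and the columns of $U$ have Euclidean norm at most $8T\sqrt s$: a matrix $U'$ with $\|U'-U\|_\infty\le C_0T\tau\sqrt\ell$.
\item[(c)] If the conditions of (b) hold and $\Omega\ge\|U\|_\infty\vee T\tau$: a symmetric matrix $\hat\Sigma$ with $\|\hat\Sigma-UU^\top\|_\infty\le C_0T\Omega\sqrt{s\ell/p}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Take entrywise medians. Each copy of an entry is within $2T$ of its mean with probability at least $3/4$. Hoeffding's inequality and a union bound give the claim.

(b) The columns $y_j$ of $\hat U$ satisfy
\begin{equation}\label{second}
\E|y_j|_2^2\le64sT^2+121sT^2/p\le185sT^2/p\le185T^2\tau^2 .
\end{equation}
So $|y_j|_2\le20T\tau$ with probability at least $1/2$. Let column $j$ of $U'$ be the first copy of $y_j$ with this property. Such a copy exists for every $j$ with probability at least $1-m^{-3}$. Let $z_j$ be this copy minus $\E y_j$, with $z_j=0$ if there is none. The $z_j$ are independent, $|z_j|_2\le28T\tau$, and $\E z_jz_j^\top\preceq2\,\mathrm{Cov}(y_j)$. Hence $\|\sum\E z_jz_j^\top\|_\infty\le242T^2\tau^2$. Proposition~\ref{prop:tropp} applies to $z_jz_j^\top-\E z_jz_j^\top$ with $b=CT^2\tau^2$ and $v=CT^4\tau^4$. It gives $\|\sum z_jz_j^\top\|_\infty\le CT^2\tau^2\ell$, which is the claim.

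(c) Let $y_j,y_j'$ be the columns of two copies, and let $Z_j=(y_jy_j'^\top+y_j'y_j^\top)/2$. Then $\sum\E Z_j=UU^\top$. For any square matrix $B$ we have $(B+B^\top)^2\preceq2(BB^\top+B^\top B)$, so $\E Z_j^2\preceq\E|y_j|_2^2\ \E y_jy_j^\top$. By \eqref{second},
\[
\Big\|\sum\E Z_j^2\Big\|_\infty\le\frac{185sT^2}p\big(\|U\|_\infty^2+121T^2\tau^2\big)\le\frac{CsT^2\Omega^2}p .
\]
Apply Proposition~\ref{prop:minsker} with $t=\log(2m^3)$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}\label{s:lower}

We may assume $m_2=M$. We may also assume $\sigma=0$, since the statistician can add noise. Put $\bar p=n/(m_1m_2)$, so that $\psi_n^2=M/\bar p$ and $r/\bar p\le m_1$. We bound Bayes risks from below, using that for any unit vector $u$,
\begin{equation}\label{l1}
\|\hat A-A_0\|_\infty\ge\frac1{\sqrt M}\sum_{j=1}^M\big|\big(u^\top(\hat A-A_0)\big)_j\big| .
\end{equation}

\medskip
{\it The term $k=0$.} Let $\Pi$ be uniform and $b=\lfloor1/(2\bar p)\rfloor$. In each column let the first $b$ entries all equal $a$ or all equal $-a$, with independent uniform signs, and let the other entries be $0$. A given sign is unobserved with probability at least $1-b\bar p\ge1/2$. Taking for $u$ the normalized indicator of the first $b$ rows in \eqref{l1}, we get
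\begin{equation}\label{base}
\mathcal R_n(r,\delta)\ge a\sqrt{bM}/2\ge a\psi_n/4 .
\end{equation}

Now fix $k\ge1$ and put $\mu=q^k\sqrt{(1-\delta)/(1+\delta)}$. If $\mu\sqrt r<4$, the $k$th term of \eqref{Phi} is at most $4\sqrt{2/(1-\delta)}$, and \eqref{base} covers it. So assume $\mu\sqrt r\ge4$.

\medskip
{\it The prior.} Set
\[
\lambda=\frac1{256}\,(rq^{2k})^{-1/(k+1)},\qquad b=\Big\lfloor\frac\lambda{2\bar p}\Big\rfloor .
\]
Then $1/(256\sqrt r)\le\lambda\le1/256$. The conditions on $n$ give $b\ge1$, hence $b\ge\lambda/(4\bar p)$, and also $2br\le m_1$. Choose $r$ disjoint groups of $2b$ rows. In each group, call $b$ rows active and the other $b$ idle. A cell is the intersection of a group with a column.

Draw independent uniform signs $v_1,\dots,v_M$. Given these, treat the cells independently as follows. For a cell in column $j$, draw $\vartheta$ uniformly from $[0,\pi]$ and put
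\[
w=1-\delta\cos\vartheta,\qquad f=(1-\delta)\cos(k\vartheta)/w\in[-1,1].
\]
Then draw a sign $\epsilon$ with conditional mean $v_jf$. The active entries of the cell have value $a\epsilon$ and sampling probability $w/(m_1m_2)$. The idle entries have value $0$ and probability $(2-w)/(m_1m_2)$. Entries outside the cells have value $0$ and probability $1/(m_1m_2)$. In this way $A_0\in\mathcal A(r,a)$ and $\Pi\in\mathcal P(\delta)$. The expansion of the Poisson kernel,
\[
\frac{\sqrt{1-\delta^2}}{1-\delta\cos\vartheta}=1+2\sum_{l\ge1}q^l\cos(l\vartheta),
\]
shows that $\E f=\mu$.

\medskip
{\it The signs $v_j$ cannot be recovered.} Every cell has total probability $2b/(m_1m_2)$. So the allocation of the observations to the cells is independent of all the parameters, and we condition on it. Given also $v_1,\dots,v_M$, different cells produce independent data. The position of an observation within the active or idle half of its cell is uniform and carries no information. The data of a cell with $N$ observations thus reduce to a sequence of $N$ labels, active or idle, together with $\epsilon$ if at least one label is active.

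Consider a cell in column $j$. The probability that all labels are idle does not depend on $v_j$. A given sequence with $t\ge1$ active labels, together with $\epsilon=e$, has probability
\[
2^{-N-1}\big(\E g+e\,v_j\,\E[gf]\big),\qquad g=w^t(2-w)^{N-t}.
\]
Now $g/w$ is a polynomial of degree $N-1$ in $\cos\vartheta$, whose $l$th coefficient is at most $\binom{N-1}l\delta^l$ in absolute value. Also, $\cos(k\vartheta)$ is orthogonal to $\cos^l\vartheta$ for $l<k$. Hence $\E[gf]=0$ if $N\le k$, and otherwise
\[
|\E[gf]|\le2^N\delta^k\le4^Nq^k .
\]
Since $\E\log w=\E\log(2-w)=\log\frac{1+\sqrt{1-\delta^2}}2\ge-\log2$, Jensen's inequality gives $\E g\ge2^{-N}$.

For $|y|\le1$ we have $(\sqrt{1+y}-\sqrt{1-y})^2\le2y^2$. Therefore the squared Hellinger distance $\sum(\sqrt{P_+}-\sqrt{P_-})^2$ between the laws $P_\pm$ of the cell's data under $v_j=\pm1$ is at most $2\cdot64^Nq^{2k}$, and it vanishes when $N\le k$. The count $N$ is binomial with mean $2b\bar p\le\lambda$, so $\P(N=l)\le\lambda^l/l!$. Squared Hellinger distances are subadditive over products, and only the $r$ cells of column $j$ depend on $v_j$. Averaged over the allocation, the squared Hellinger distance between the laws of the whole sample given $v_j=1$ and given $v_j=-1$ is thus at most
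\[
2rq^{2k}\sum_{l>k}\frac{(64\lambda)^l}{l!}\le2rq^{2k}(64\lambda)^{k+1}=2\cdot4^{-(k+1)}\le\frac18 .
\]
Their total variation distance is therefore at most $1/2$. It follows that every statistic $\hat t$ satisfies $\E|\hat t-v_j\mu|\ge\mu/2$.

\medskip
{\it Conclusion.} Let $u$ be the normalized indicator of the $br$ active rows. Then $(u^\top A_0)_j=a\sqrt{br}\,\bar\epsilon_j$, where $\bar\epsilon_j$ is the average of the $r$ signs in column $j$. Given $v_j$, this average has mean $v_j\mu$ and standard deviation at most $1/\sqrt r\le\mu/4$. So $\E|\hat t-\bar\epsilon_j|\ge\mu/4$ for every statistic $\hat t$. By \eqref{l1},
\[
\mathcal R_n(r,\delta)\ge\frac{a\mu\sqrt{brM}}4\ge\frac{a\psi_n\,\mu\sqrt{\lambda r}}8
=\frac{a\psi_n}{128}\sqrt{\frac{1-\delta}{1+\delta}}\ \big(rq^{2k}\big)^{\frac k{2k+2}} .
\]
Taking the maximum over $k$ completes the proof. \qed

\end{document}
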